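# The Exact Limits of Black-Box Boosting Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box Boosting Variational Inference builds a mixture by repeatedly calling an ordinary variational solver. Its classical guarantee is $O(C/T)$ after $T$ calls, where the global curvature $C$ can be exponential in the dimension. Adaptive step-sizes and corrective steps were introduced to avoid this constant. We determine how much of it any black-box method can avoid. Relative to the best $k$-component mixture, the minimax excess KL-divergence is of order $\eta\ln(1+C/(\eta T))$, where $\eta=\min\{1,\ln k/\ln C\}$. For $k,T\le C$ it equals $(1-\ln T/\ln C+o(1))\ln k$. Thus the global curvature governs both time and memory, even when the posterior is exactly a mixture of two components. An optimal algorithm uses predefined step-sizes and varies the temperature of the residual. Without a curvature bound, the worst-case KL error never improves on the first component, yet boosting still converges in total variation, at the sharp rate $\ln k/\ln T$. We trace the obstruction to the growth of the entropy regularizer.

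## 1 Introduction

Variational Inference (VI) replaces a posterior density $p$ with the closest member of a tractable family $\mathcal Q$:

$$\min_{s\in\mathcal Q}\Big\{D(s\|p)=\int s\ln\frac sp\Big\}.\tag{1}$$

Mixtures can do better. A mixture of $k$ components can improve on (1) by as much as $\ln k$, and by no more [Jaakkola and Jordan, 1998]. Boosting VI seeks this improvement one component at a time [Guo et al., 2016; Miller et al., 2017]. Its black-box form needs only a solver for (1), which it calls on a sequence of modified targets [Locatello et al., 2018b].

The usual analysis gives an error of $O(C/T)$, where $C$ is the global curvature of the KL-divergence. Dresdner et al. [2021] identified this constant as the reason that boosting is slow and produces large mixtures. They proposed step-sizes based on local curvature, along with steps that discard old components. Their bound depends on the curvatures met during the run. It leaves open whether any black-box method can guarantee a good mixture long before $T$ reaches $C$, given that a small good mixture exists.

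In this work, we answer this question with matching upper and lower bounds. For fixed $k$ and $0<\varepsilon<\ln k$, coming within $\varepsilon$ of the best $k$-component mixture takes

$$C^{\,1-\varepsilon/\ln k+o(1)}$$

components in the worst case, and that many calls suffice. The lower bound allows arbitrary targets for the solver, arbitrary weights and unlimited computation.

The **main contributions** are:

1. We determine the minimax KL error of black-box boosting up to absolute constants, jointly in $T$, $k$ and $C$. For $k,T\le C$ we find its leading term. A tempered residual attains both.
2. We give a black-box algorithm that converges in total variation with no curvature assumption. Its rate is optimal, including the leading constant.
3. We characterize which convex regularizers of at most quadratic growth permit curvature-free boosting of exact mixtures. They are those that grow strictly faster than $x\ln x$.
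4. We show that residual-based methods need exponentially many steps on a Gaussian target with unit-covariance Gaussian components, for every step-size rule.

## 2 Related work

| | Subproblem | Guarantee | Matching lower bound |
|---|---|---|---|
| Locatello et al. [2018a,b] | linear or residual VI | $O(C/T)$ | no |
| Campbell and Li [2019] | Hellinger alignment | squared Hellinger $O(1/T)$ | no |
| Dresdner et al. [2021] | residual VI | $O(1/T)$, run-dependent constant | no |
| This work | VI on any target | $\Theta(\eta\ln(1+C/(\eta T)))$ | yes |

*Table 1: Guarantees for Boosting VI.*

Campbell and Li [2019] give examples in which the entropy-regularized residual step degenerates or stalls. Those examples concern one update rule, while our main lower bound covers every way of using the solver. Huix et al. [2024] prove an approximation bound that gives error $k(1+\ln T)/T$ for a mixture of $k$ fixed-variance Gaussians. Their greedy argument optimizes the divergence of the updated mixture, which is not a problem of the form (1).

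The classical Frank-Wolfe lower bounds use objectives with no good sparse solution [Jaggi, 2013; Lan, 2013]. Closer to ours, Garber [2020] shows that a sparse optimum alone does not give Frank-Wolfe methods dimension-free linear convergence. These results concern linear oracles. A VI solver also sees entropy, and this produces the dependence on $\ln k$ in our rates.

Our tempered step is a KL analogue of the nearest-extreme-point step of Garber and Wolf [2021], and a modification of the residual objective of Locatello et al. [2018b]. Our second algorithm combines the game view of boosting [Freund and Schapire, 1996] with online gradient descent [Zinkevich, 2003]. It truncates likelihood ratios as in the substate theorem [Jain et al., 2002].

## 3 Black-Box Boosting Variational Inference

Write $\langle s,f\rangle=\int sf$. We assume throughout that $D(s\|p)<\infty$ for all $s\in\mathcal Q$. Let $\mathrm{OPT}_k$ be the infimum of $D(q\|p)$ over mixtures of at most $k$ members of $\mathcal Q$. We use the same global curvature as Dresdner et al. [2021]:

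$$C_{\mathcal Q}=\sup_{s\in\mathcal Q,\ q\in\operatorname{conv}\mathcal Q,\ \gamma\in(0,1]}\ \frac2{\gamma^2}\,D\big(q+\gamma(s-q)\,\|\,q\big).$$

**The solver:** A query consists of a real measurable function $f$ and a weight $\lambda\ge0$. The solver returns

$$s\in\operatorname*{arg\,max}_{s\in\mathcal Q}\ \langle s,f\rangle-\lambda D(s\|p).\tag{2}$$

If $f$ is not integrable under every component, it may return any component.

For $\lambda>0$, problem (2) is VI on the unnormalized target $pe^{f/\lambda}$. The usual residual target $p/q_t$ corresponds to $f=-\ln q_t$ and $\lambda=1$. The case $\lambda=0$ is the Frank-Wolfe oracle. A query may also impose a lower bound on the entropy of $s$, and the solver reports if this is infeasible. Our algorithms use only unconstrained queries with $\lambda>0$.

**The booster:** A booster knows $p$ and the parameters $T,k,C$, and learns about $\mathcal Q$ only through the solver. It may be adaptive, randomized and computationally unbounded. It outputs a mixture of components that the solver has returned. This includes line-search, backtracking, away steps, pairwise steps and fully corrective updates, with the initial component supplied by a call.

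**The minimax error:** Define

$$\mathcal E(T,k,C)=\inf_{\text{boosters with }T\text{ calls}}\ \sup_{(p,\mathcal Q):\,C_{\mathcal Q}\le C}\ \big(\mathbb E\,D(q\|p)-\mathrm{OPT}_k\big).$$

The supremum runs over finite families, so that (2) has a solution, and over rules for breaking ties. Our upper bounds do not use finiteness.

## 4 Tempered Boosting Variational Inference

**Notation:** Let $\varphi(x)=x\ln x-x+1$, so that $D(s\|q)=\int q\,\varphi(s/q)$ when $s\ll q$.

Adding $s$ to $q$ with weight $\gamma$ incurs the linearization error $D(q+\gamma(s-q)\|q)$. A step-size rule can react to this error only after $s$ has been chosen. We instead have the solver account for it when choosing $s$.

Fix a level $M>e$. On the region where $s/q\le M$, the error is at most $\gamma\lambda D(s\|q)$, with

$$\lambda=\lambda(\gamma,M)=\frac{\varphi(1+\gamma(M-1))}{\gamma\,\varphi(M)}\in[\gamma,1].\tag{3}$$

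Adding $\lambda D(s\|q)$ to the linearized objective gives an ordinary VI problem. Curvature is then needed only to control the region where $s/q>M$.

> **Algorithm 1: Tempered boosting.** Input: $M>e$.
>
> 1. Let $q_1$ solve (1).
> 2. For $t=1,\dots,T-1$:
>    - Set $\gamma_t=2/(t+2)$ and $\lambda_t=\lambda(\gamma_t,M)$.
>    - Obtain $s_t$ from (2) with $f=(1-\lambda_t)\ln(p/q_t)$ and weight $\lambda_t$.
>    - Set $q_{t+1}=(1-\gamma_t)q_t+\gamma_ts_t$.

Step $t$ is VI on the target $q_t(p/q_t)^{1/\lambda_t}$. The algorithm does not need the normalizing constant of $p$, and its weights require no Monte-Carlo estimates.

### 4.1 Boosting without a curvature bound

The second algorithm maintains a function $g_t$, with values in $[0,1]$, that marks the regions covered too little so far.

> **Algorithm 2: Boosting with bounded tilts.** Input: $M\ge2$, $\lambda>0$.
>
> 1. Set $g_0\equiv1/2$ and $\beta=1/(2\sqrt{TM})$.
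> 2. For $t=0,\dots,T-1$:
>    - Obtain $s_t$ from (2) with $f=g_t$ and weight $\lambda$.
>    - Set $x_t=\min\{s_t/p,M\}$.
>    - Let $g_{t+1}$ be $g_t+\beta(1-x_t)$, clipped pointwise to $[0,1]$.
> 3. Return $q_T=\frac1T\sum_{t<T}s_t$.

## 5 Convergence Analysis

Our main theorem determines the minimax error. All proofs are in the appendix.

**Theorem 1.** *Let $T\ge1$, $k\ge2$, $C\ge100$ and $\eta=\min\{1,\ln k/\ln C\}$.*

*(a) We have*
$$\frac{\eta}{700}\ln\Big(1+\frac C{\eta T}\Big)\le\mathcal E(T,k,C)\le10\,\eta\ln\Big(1+\frac C{\eta T}\Big).$$

*(b) Uniformly over $k\le C$ and $T\le C$,*
$$\mathcal E(T,k,C)=\Big(1-\frac{\ln T}{\ln C}+O\Big(\frac{\ln\ln C}{\ln C}\Big)\Big)\ln k.$$

*(c) With no bound on the curvature, $\mathcal E(T,k,\infty)=\ln k$ for every $T$.*

*Algorithm 1 attains the upper bounds in (a) and (b), with $M=C/\eta$ and $M=C\ln^2C$ respectively. The lower bounds hold on instances with $\mathrm{OPT}_k=0$. They also hold for boosters that make any prescribed finite number of calls and keep at most $T$ components.*

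Part (c) rules out a uniform KL rate without curvature. A uniform rate does exist in total variation, $\mathrm{TV}(q,p)=\frac12\int|q-p|$.

**Theorem 2.** *For every $p$ and $\mathcal Q$, Algorithm 2 with $\lambda=1/\ln M$ satisfies, for every $k$ and every $k$-component mixture $q^*$,*

$$\mathrm{TV}(q_T,p)\le\mathrm{TV}(q^*,p)+\frac{D(q^*\|p)+\ln k}{\ln M}+\frac12\sqrt{\frac MT}.$$

*Over instances in which $p$ is a $k$-component mixture, the minimax expected total variation after $T$ calls is*

$$\Big(1+O\Big(\frac{\ln\ln T}{\ln T}\Big)\Big)\frac{\ln k}{\ln T}$$

*as $T\to\infty$, uniformly over $2\le k\le T$.*

To locate the cause of these slow rates, we change the regularizer. Let $\psi:[0,\infty)\to[0,\infty)$ be convex, vanish only at $1$, and satisfy $\psi(x)=O(x^2)$ as $x\to\infty$. A *$\psi$-solver* answers unconstrained queries (2) with $D_\psi(s)=\int p\,\psi(s/p)$ in place of $D(s\|p)$. We assume $D_\psi$ is finite on $\mathcal Q$.

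**Theorem 3.** *Fix $k\ge2$. Consider all instances in which $p$ is a $k$-component mixture, with no curvature bound. The minimax expected KL error after $T$ calls to a $\psi$-solver tends to zero if and only if*

$$\lim_{x\to\infty}\frac{\psi(x)}{x\ln x}=\infty.$$

*For $\psi(x)=(x-1)^2$, this error is at most $\ln(1+(k-1)/T)$.*

The last assertion is the standard greedy argument in a Hilbert space [Jones, 1992]. We include it for comparison.

### 5.1 Discussion

For $T\ge C/\eta$, Theorem 1 gives an error of order $C/T$, even when $k=2$. Any valid bound of the form $O(\overline C_T/T)$, with $\overline C_T$ a run-dependent local curvature, must therefore have $\overline C_T$ of order at least $C$ on some instance. The lower bound counts retained components, so corrective steps cannot improve the worst-case memory either.

The difficulty lies in finding the right components. A VI solver measures how concentrated a component is by an average of logarithms. Density ratio $k$ on all of its mass costs the same as density ratio $M$ on a fraction $\ln k/\ln M$ of its mass. Components of the first kind cover the posterior in $k$ steps, while those of the second kind need $M$ steps. We construct families in which every query, with high probability, prefers the second kind. A regularizer growing faster than $x\ln x$ separates the two.

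**Limitations:** These are worst-case results, and they are compatible with gains from adaptive step-sizes on particular problems. The hard families consist of step functions. Section 6 treats Gaussians for a narrower class of queries. Our upper bounds assume a global solver, although Algorithm 1 tolerates additive error (Lemma 2). Algorithm 1 uses $C$ and $k$ to choose $M$. Algorithm 2 uses the normalized posterior, so it settles the number of calls but is not directly a practical method.

## 6 A Gaussian example

Call a booster *residual* if each query maximizes

$$a\langle s,\ln p\rangle-b\langle s,\ln q\rangle+\lambda H(s).$$

Here $H$ is entropy, $a,b,\lambda\ge0$, $a+b>0$, and $q$ is any mixture of previously returned components. The first query has $b=0$. All of these choices may be adaptive. This class contains Algorithm 1, as well as the methods of Locatello et al. [2018a,b] and Dresdner et al. [2021] when started from a VI fit.

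**Theorem 4.** *For every $k\ge2$ and $\varepsilon\in(0,1)$ there is a constant $c$ with the following property. For every $d\ge1$, there are a Gaussian $p$ on $\mathbb R^{d+k}$ and a family $\mathcal Q=\{N(\theta,I):\theta\in\Theta\}$, with $\Theta$ compact and $C_{\mathcal Q}\le e^{cd}$, such that every residual booster making fewer than $e^{d/32}$ calls satisfies*

$$D(q\|p)\ge\mathrm{OPT}_k+\ln k-\varepsilon.$$

A single VI fit already achieves $\mathrm{OPT}_k+\ln k$. In this example, exponentially many further calls gain at most $\varepsilon$.

## 7 Conclusion

We determined what can be guaranteed by boosting an ordinary VI solver. Tempering the residual is minimax optimal, and no step-size or pruning rule removes the global curvature from the worst-case KL rate. Curvature-free KL guarantees therefore require either additional structure in the family or a different subproblem. For exact mixtures, a regularizer that grows slightly faster than entropy is enough.

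## Appendix A: Proofs

### A.1 Known facts

**Fact 1.** Let $q^*=\sum_{i=1}^k\alpha_is_i^*$ and $I=\sum_i\alpha_iD(s_i^*\|q^*)$. For every density $r$,

$$\sum_i\alpha_iD(s_i^*\|r)=D(q^*\|r)+I,\qquad 0\le I\le\sum_i\alpha_i\ln\frac1{\alpha_i}\le\ln k.$$

The identity follows by splitting the logarithm. The upper bound follows from $\alpha_is_i^*\le q^*$.

**Fact 2.** Let $\chi^2(s\|q)=\int s^2/q-1$. Then $D(s\|q)\le\ln(1+\chi^2(s\|q))$ by Jensen's inequality. Taking suprema over $s\in\mathcal Q$ and $q\in\operatorname{conv}\mathcal Q$,

$$\sup\chi^2(s\|q)\le C_{\mathcal Q}\le2\sup\chi^2(s\|q).$$

The left inequality is Fatou's lemma as $\gamma\to0$. The right one follows from $D\le\chi^2$.

**Fact 3** [Hoeffding, 1963]. Sample $m$ values without replacement from a population in $[b,a]$. The sample mean exceeds the population mean by more than $\xi(a-b)$ with probability at most $e^{-2m\xi^2}$.

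**Fact 4** [Ball, 1997, Lemma 2.2]. Let $U$ be uniform on the unit sphere of $\mathbb R^d$ and let $v$ be a unit vector. Then $\Pr(U\cdot v\ge t)\le e^{-dt^2/2}$ for $0\le t<1$.

### A.2 Tempered boosting

**Lemma 1.** *Let $M>e$ and $\gamma\in(0,1]$, and let $\lambda$ be given by (3). Then $\gamma\le\lambda\le1$ and $\lambda\le\ln(1+\gamma M)/(\ln M-1)$. For all densities $s\ll q$,*

$$D(q+\gamma(s-q)\|q)\le\gamma\lambda D(s\|q)+\gamma\,\frac{\ln(1+\gamma M)}{M-1}\,\chi^2(s\|q).$$

*Proof.* Put $A(x)=\varphi(1+\gamma(x-1))/\gamma$, so that $\lambda=A(M)/\varphi(M)$. Both $A$ and $\varphi$ vanish at $1$ together with their first derivatives. Moreover,

$$A''(x)=\frac{\gamma}{1-\gamma+\gamma x}=\varrho(x)\varphi''(x),\qquad\varrho(x)=\frac{\gamma x}{1-\gamma+\gamma x}.$$

The function $\varrho$ is nondecreasing and lies in $[\gamma,1]$ for $x\ge1$. Integrating twice gives $\gamma\le\lambda\le1$.

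Consider $B=\lambda\varphi-A$, for which $B''=(\lambda-\varrho)/x$. It is convex up to some $x_0\in[1,\infty]$ and concave afterwards. On the convex part, $B\ge0$ because $B(1)=B'(1)=0$. If $x_0<M$, then $B\ge0$ on $[x_0,M]$ by concavity and $B(M)=0$. Hence $A\le\lambda\varphi$ on $[0,M]$.

Since $A''$ is nonincreasing, so is

$$\frac{A(x)}{(x-1)^2}=\int_0^1(1-u)A''(1+u(x-1))\,du.$$

This bounds $A$ on $[M,\infty)$. Combining the two ranges, for all $x\ge0$,

$$A(x)\le\lambda\varphi(x)+\frac{A(M)}{(M-1)^2}(x-1)^2.\tag{4}$$

The inequality $\varphi(1+u)\le u\ln(1+u)$ gives $A(M)\le(M-1)\ln(1+\gamma M)$. Also $\varphi(M)\ge(M-1)(\ln M-1)$, which gives the remaining bound on $\lambda$. Finally, put $x=s/q$ in (4) and integrate against $\gamma q$. ∎

**Lemma 2.** *Suppose $C_{\mathcal Q}\le C<\infty$ and each call in Algorithm 1 is solved to additive error $\delta$. For every finite mixture $q^*$, with $I$ as in Fact 1,*

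$$D(q_T\|p)-D(q^*\|p)\le\Big(\frac I{\ln M-1}+\frac C{M-1}\Big)\ln\Big(1+\frac{4M}T\Big)+\delta.$$

*Proof.* By Fact 2, $D(s\|q_t)$ is finite for all $s\in\mathcal Q$. The query at step $t$ is therefore integrable, and it minimizes

$$S_t(s)=D(s\|p)-(1-\lambda_t)D(s\|q_t).$$

Averaging over the components of $q^*$ and using Fact 1 twice gives

$$S_t(s_t)\le D(q^*\|p)+I-(1-\lambda_t)\big(D(q^*\|q_t)+I\big)+\delta\le D(q^*\|p)+\lambda_tI+\delta.\tag{5}$$

Splitting $\ln(q_{t+1}/p)=\ln(q_t/p)+\ln(q_{t+1}/q_t)$ gives

$$D(q_{t+1}\|p)=(1-\gamma_t)D(q_t\|p)+\gamma_t\big(D(s_t\|p)-D(s_t\|q_t)\big)+D(q_{t+1}\|q_t).$$

Write $\Delta_t=D(q_t\|p)-D(q^*\|p)$ and $L=I/(\ln M-1)+C/(M-1)$. Lemma 1, Fact 2 and (5) yield

$$\Delta_{t+1}\le(1-\gamma_t)\Delta_t+\gamma_te_t,\qquad e_t=L\ln(1+\gamma_tM)+\delta.$$

With $\gamma_0=1$, the first call gives $\Delta_1\le I+\delta\le e_0$. Unrolling the recursion,

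$$\Delta_T\le\sum_{t=0}^{T-1}\omega_te_t,\qquad\omega_t=\frac{2(t+1)}{T(T+1)}.$$

The weights $\omega_t$ sum to one, and $\sum_t\omega_t\gamma_t\le4/T$. Concavity of the logarithm completes the proof. ∎

### A.3 Bounded tilts

We analyze Algorithm 2 with a general $\psi$-solver. The VI solver is the case $\psi=\varphi$. Put

$$\kappa(M)=\sup_{x>M}\frac{x-M}{\psi(x)}.$$

**Lemma 3.** *Let $\lambda\ge\kappa=\kappa(M)$. For any mixture $q^*=\sum_i\alpha_is_i^*$, put $K=\sum_i\alpha_iD_\psi(s_i^*)$. Then*

$$\mathrm{TV}(q_T,p)+(\lambda-\kappa)D_\psi(q_T)\le\mathrm{TV}(q^*,p)+\lambda K+\tfrac12\sqrt{M/T}.$$

*Proof.* Norms are in $L^2(p)$. Since $0\le x_t\le M$ and $\int px_t\le1$, we have $\|1-x_t\|^2\le M$.

Fix a function $g$ with values in $[0,1]$. Clipping does not increase the distance to $g$, so

$$\|g_{t+1}-g\|^2\le\|g_t-g\|^2-2\beta\langle p(1-x_t),g-g_t\rangle+\beta^2M.$$

Summing over $t$ and using $\|g_0-g\|^2\le1/4$ gives

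$$\frac1T\sum_t\langle p(1-x_t),g-g_t\rangle\le\frac1{8\beta T}+\frac{\beta M}2=\frac12\sqrt{\frac MT}.\tag{6}$$

Truncation removes mass $\int(s_t-Mp)_+\le\kappa D_\psi(s_t)$. Optimality of $s_t$ gives $\langle s_t,g_t\rangle-\lambda D_\psi(s_t)\ge\langle q^*,g_t\rangle-\lambda K$. Therefore

$$\langle p(1-x_t),g_t\rangle\le\langle p-s_t,g_t\rangle+\kappa D_\psi(s_t)\le\mathrm{TV}(q^*,p)+\lambda K-(\lambda-\kappa)D_\psi(s_t).$$

Also $\langle p-s_t,g\rangle\le\langle p(1-x_t),g\rangle$. Insert both bounds in (6), use convexity of $D_\psi$, and take $g=\mathbf 1\{p>q_T\}$. ∎

### A.4 The hard family

Let $p$ be uniform on $[0,1]$. The construction has the following parameters:

- integers $M\ge k\ge2$;
- numbers $w,\tau\in(0,1)$;
- a number $\xi<1/k$ that is the reciprocal of an integer;
- a large multiple $n$ of $kM/\xi$.

Divide each of $A=[0,w)$ and $A'=[w,1]$ into $n$ equal cells. We define two kinds of raw densities.

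**Planted densities.** Partition the cells of $A$ uniformly at random into $k$ groups of equal size, and do the same in $A'$. Let $v_i$ equal $k$ on the two $i$-th groups and $0$ elsewhere. Then $\frac1k\sum_iv_i=p$.

**Decoy densities.** On $A$, a decoy $u$ equals $M$ on $n/M$ cells and $0$ on the others. On $A'$, it equals $k$ on $\xi n$ cells, $0$ on $(k-1)\xi n$ cells, and $1$ on the others. We include every function of this form. Each has integral one.

The family $\mathcal Q$ consists of the densities $(1-\tau)v+\tau$, where $v$ is a raw density of either kind. We call these the planted and decoy components. The target is the average of the $k$ planted components.

Every mixture is at least $\tau$ pointwise, and every component satisfies $\int s^2\le wM+k$. Fact 2 gives

$$C_{\mathcal Q}\le2(wM+k)/\tau.\tag{7}$$

All decoy components have the same penalty $D_\psi$, and so do all planted components. Neither value depends on $n$.

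**Lemma 4.** *Suppose the decoy penalty is strictly smaller than the planted penalty. For every booster with at most $N$ calls and every $\epsilon>0$, there are $n$, a partition and a tie-breaking rule for which the solver returns only decoys with probability at least $1-\epsilon$.*

*Proof.* Fix an integrable $f$. We first construct a raw decoy $u$, depending only on $f$, such that for each $i$,

$$\Pr\big(\langle v_i,f\rangle>\langle u,f\rangle\big)\le e^{-2\xi^2n/k}.\tag{8}$$

We may replace $f$ by its averages on cells.

On $A$, place the value $M$ on the $n/M$ cells where $f$ is largest. Since $M\ge k$, the mean of $f$ on these cells is at least its mean on any $n/k$ cells. Both $u$ and $v_i$ have mass $w$ on $A$, so $\int_A(v_i-u)f\le0$.

On $A'$, place the value $k$ on the top $\xi n$ cells and the value $0$ on the bottom $(k-1)\xi n$ cells. Let $a$ be the least value of $f$ on the top cells, and $b\le a$ its greatest value on the bottom cells. Let $\bar f$ be $f$ clipped to $[b,a]$.

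Where $f>\bar f$ we have $u=k\ge v_i$. Where $f<\bar f$ we have $u=0\le v_i$. Writing $\operatorname{av}$ for the average over the cells of $A'$, it follows that

$$\operatorname{av}[(v_i-u)f]\le\operatorname{av}[(v_i-u)\bar f]=\operatorname{av}[(v_i-1)\bar f]-(k-1)\xi(a-b).$$

The first term on the right is the error of a sample mean over $n/k$ cells drawn without replacement. Fact 3 proves (8).

Now break ties by a fixed order with the decoys first, and answer nonintegrable queries with the first decoy. All components are bounded above and away from zero, so integrability does not depend on the component.

Fix the booster's random seed and run it on the decoy family alone. Its queries in this run are independent of the partition. By (8), with probability at least $1-kNe^{-2\xi^2n/k}$, each integrable query has a decoy whose linear score is at least that of every planted component. The map $v\mapsto(1-\tau)v+\tau$ preserves these comparisons.

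That decoy also has a smaller penalty. For the VI solver, $H(s)=-D(s\|p)$ on this instance, so the decoy satisfies every entropy constraint that a planted component satisfies. By induction over the calls, the run on the full family coincides with the run on the decoys.

Choose $n$ so that $kNe^{-2\xi^2n/k}\le\epsilon$. Averaging over the seed and the partition shows that some fixed partition has the required property. ∎

For the VI solver, the hypothesis is easy to check. Let $h$ denote binary entropy. By Fact 1, the planted penalty is at least $(1-\tau)\ln k-h(\tau)$. By convexity, the decoy penalty is at most $(1-\tau)(w\ln M+\xi k\ln k)$. So Lemma 4 applies for all small enough $\xi$ whenever

$$w\ln M<\ln k-\frac{h(\tau)}{1-\tau}.\tag{9}$$

**Lemma 5.** *Every mixture $q$ of at most $T$ decoy components satisfies*

$$D(q\|p)\ge(1-\tau)\,w\Big(\ln\frac{(1-\tau)M}T-1\Big),\qquad\mathrm{TV}(q,p)\ge(1-\tau)\,w\Big(1-\frac TM\Big).$$

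*Proof.* We may assume $T<M$. Inside $A$, the raw decoys used by $q$ are supported in a set $B\subset A$ of length $wT/M$. On $A\setminus B$ we have $q=\tau$, which gives the second bound.

The mean of $q$ on $B$ is at least $y=(1-\tau)M/T$. The first bound is trivial if $y\le1$. Otherwise, since $\varphi$ is nonnegative, convex, and increasing on $[1,\infty)$,

$$D(q\|p)\ge\int_B\varphi(q)\ge\frac{wT}M\varphi(y)\ge\frac{wT}M\,y(\ln y-1).\qquad∎$$

In Lemma 4, $N$ and $\epsilon$ are arbitrary. Whenever its hypothesis holds, the bounds of Lemma 5 are therefore lower bounds on the worst-case expected error of every booster that keeps at most $T$ components.

### A.5 Main results

**Proof of Theorem 1.**

*Upper bound in (a).* Apply Lemma 2 with $M=C/\eta$. Facts 1 and 2 give

$$I\le\min\{\ln k,\ln(1+C)\}\le1.01\,\eta\ln C.$$

Since $M\ge C\ge100$, we have $\ln M-1\ge0.78\ln C$ and $C/(M-1)\le1.02\,\eta$. The prefactor in Lemma 2 is thus at most $2.5\,\eta$. Now use $\ln(1+4x)\le4\ln(1+x)$.

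*Lower bound in (a).* Use the hard family with $k'=\min\{k,\lfloor C/40\rfloor\}\ge2$ planted components and

$$\tau=\frac1{10},\qquad M=\lceil10(T+C/\eta)\rceil,\qquad w=\frac C{50M}.$$

Then $M\ge k'$, and (7) gives $C_{\mathcal Q}\le20(C/50+C/40)\le C$.

We check (9). Since $40(j+1)\le j^7$ for integers $j\ge2$, we have $\eta\ln C=\min\{\ln k,\ln C\}\le7\ln k'$. The function $(\ln x)/x$ decreases for $x\ge e$, and $\eta\ln(1/\eta)\le1/e\le\eta\ln C$. Hence

$$w\ln M\le\frac\eta{50}\ln\frac C\eta\le\frac{2\eta\ln C}{50}\le\frac13\ln k'.$$

Also $h(\tau)/(1-\tau)<0.37<\frac23\ln k'$, so (9) holds.

Put $y=C/(\eta T)$. Then $10T(1+y)\le M\le11T(1+y)$. Lemma 5 gives an error of at least

$$\frac{0.9\,\eta}{550}\cdot\frac y{1+y}\big(1+\ln(1+y)\big)\ge\frac\eta{700}\ln(1+y).$$

The last step uses $y\ge\ln(1+y)$.

*Part (b).* Write $\ell=\ln C$. For the upper bound, Lemma 2 with $M=C\ell^2$ gives an error of at most

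$$\Big(\frac{\ln k}{\ell}+\frac2{\ell^2}\Big)\Big(\ln\frac CT+\ln(5\ell^2)\Big)=\Big(1-\frac{\ln T}\ell+O\Big(\frac{\ln\ell}\ell\Big)\Big)\ln k.$$

For the lower bound we may assume that $C$ is large, since $\mathcal E\ge0$. Take

$$\tau=\frac1\ell,\qquad M=\Big\lfloor\frac C{4\ell}\Big\rfloor,\qquad k'=\min\{k,M\},\qquad w=\frac{\ln k'-2h(\tau)}{\ln M}.$$

Then $w\in(0,1)$, condition (9) holds with $k'$, and (7) gives $C_{\mathcal Q}\le4M\ell\le C$. Uniformly over $2\le k\le C$,

$$(1-\tau)w=\Big(1+O\Big(\frac{\ln\ell}\ell\Big)\Big)\frac{\ln k}\ell,\qquad\ln\frac{(1-\tau)M}T-1=\ln\frac CT-O(\ln\ell).$$

Lemma 5 gives the claim.

*Part (c).* By Fact 1, a solution of (1) has excess error at most $\ln k$. For the lower bound, let $C\to\infty$ in (b). ∎

**Proof of Theorem 2.** Convexity gives $\varphi(x)\ge(x-M)\ln M$, so $\kappa(M)\le1/\ln M$. Fact 1 gives $K\le D(q^*\|p)+\ln k$. The first assertion now follows from Lemma 3. Taking $q^*=p$ and $M=T/\ln^4T$ gives the minimax upper bound.

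For the lower bound, take $M=\lceil T\ln T\rceil\ge k$ and any $w<\ln k/\ln M$. Condition (9) holds for all small $\tau$. Letting $\tau\downarrow0$ and then $w\uparrow\ln k/\ln M$ in Lemma 5 gives

$$\frac{\ln k}{\ln M}\Big(1-\frac1{\ln T}\Big)=\Big(1-O\Big(\frac{\ln\ln T}{\ln T}\Big)\Big)\frac{\ln k}{\ln T}.\qquad∎$$

**Proof of Theorem 3.** Write $p=\sum_i\alpha_is_i^*$ with positive weights. Under $p$, the ratio $s_i^*/p$ has mean one and lies in $[0,1/\alpha_i]$. Convexity gives $D_\psi(s_i^*)\le(1-\alpha_i)\psi(0)+\alpha_i\psi(1/\alpha_i)$. Therefore

$$K\le K_0:=\psi(0)+k\sup_{x\ge1}\frac{\psi(x)}{x^2}<\infty.$$

For $\psi(x)=(x-1)^2$, the same convexity bound gives $K\le k-1$.

*Sufficiency.* Suppose $\psi(x)/(x\ln x)\to\infty$. Then $\kappa(M)\to0$ as $M\to\infty$. For $T\ge4$, run Algorithm 2 with $M=\sqrt T$ and $\lambda=2\kappa(M)+\frac12T^{-1/4}$. Lemma 3 with $q^*=p$ gives

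$$\mathrm{TV}(q_T,p)\le\lambda(K_0+1),\qquad D_\psi(q_T)\le2(K_0+1).$$

For $x_0\ge e$ we have $\varphi(x)\le|x-1|\ln x_0$ on $[0,x_0]$. Hence

$$D(q_T\|p)\le2(K_0+1)\Big(\lambda\ln x_0+\sup_{x>x_0}\frac{\varphi(x)}{\psi(x)}\Big).$$

This bound does not depend on the instance. Let $T\to\infty$ and then $x_0\to\infty$.

*Necessity.* Suppose $\liminf_{x\to\infty}\psi(x)/(x\ln x)<\infty$. Since $\psi$ increases on $[1,\infty)$, there are $b>0$ and arbitrarily large integers $M$ with $\psi(M)/M+\psi(0)\le b\ln M$.

Use the hard family with $\tau=1/10$. The planted penalty is a constant $c_0>0$ that depends only on $k$ and $\psi$. By convexity, the decoy penalty is at most

$$wb\ln M+\xi\big(\psi(k)+(k-1)\psi(0)\big).$$

With $w=c_0/(2b\ln M)$ and small $\xi$, Lemma 4 applies. Letting $M\to\infty$ in Lemma 5 shows that the minimax error is at least $0.45\,c_0/b$ for every $T$.

*The quadratic case.* Let $G_t=\sum_{j<t}(s_j/p-1)$ and query $f=-2G_t$ with $\lambda=1$. Since $\langle p,G_t\rangle=0$, in $L^2(p)$ we have

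$$\|G_{t+1}\|^2-\|G_t\|^2=2\langle s_t,G_t\rangle+D_\psi(s_t)\le2\langle p,G_t\rangle+K\le k-1.$$

The uniform mixture of the answers therefore satisfies $\chi^2(q_T\|p)\le(k-1)/T$. Apply Fact 2. ∎

### A.6 The Gaussian example

**Proof of Theorem 4.** Write points as $\theta=(\theta',\theta'')\in\mathbb R^d\times\mathbb R^k$, and let $s_\theta$ be the unit-covariance Gaussian with mean $\theta$. The planted means are $\theta_i=(0,\rho e_i)$ for $i\le k$.

For the uniform mixture of the $s_{\theta_i}$, the quantity $I$ in Fact 1 is the mutual information between the index and a sample. It does not depend on $d$. It tends to $\ln k$ as $\rho\to\infty$, because the index can then be recovered with vanishing error. Choose $\rho$ so that $I\ge\ln k-\varepsilon/3$, and set

$$\sigma^2=\frac{6\rho^2}\varepsilon,\qquad R^2=5\rho^2+2\sigma^2\Big(\frac d{32}+\ln\frac3\varepsilon\Big).$$

Let $p$ be the centered Gaussian with independent coordinates, of variance $\sigma^2$ in the first block and $\sigma^2/4$ in the second. Let

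$$\Theta=\{0\}\cup\{\theta_1,\dots,\theta_k\}\cup\mathbb S,\qquad\mathbb S=\{(\theta',0):|\theta'|=R\}.$$

We have $\chi^2(s_\theta\|s_\mu)=e^{|\theta-\mu|^2}-1$, and $\chi^2$ is convex in its second argument. Fact 2 gives $C_{\mathcal Q}\le2e^{4R^2}\le e^{cd}$, with $c$ depending only on $k$ and $\varepsilon$.

With $D_0=D(s_0\|p)$,

$$D(s_\theta\|p)=D_0+V(\theta),\qquad V(\theta)=\frac{|\theta'|^2}{2\sigma^2}+\frac{2|\theta''|^2}{\sigma^2}.$$

Since $V(\theta_i)=\varepsilon/3$, Fact 1 gives

$$\mathrm{OPT}_k\le D_0-\ln k+2\varepsilon/3.\tag{10}$$

We show by induction that no planted mean is returned. All components have the same entropy, so $\lambda$ plays no role. A query with $b=0$ returns $s_0$.

Now let $b>0$ and $q=\sum_j\alpha_js_{\mu_j}$, with fewer than $e^{d/32}$ means, all in $\{0\}\cup\mathbb S$. For a standard Gaussian vector $Z$, put

$$G(\theta)=\mathbb E\ln\sum_j\alpha_j\exp\big(\mu_j\cdot(\theta+Z)-|\mu_j|^2/2\big).$$

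The score of $s_\theta$ minus that of $s_0$ is

$$\Psi(\theta)=-aV(\theta)+b\big(|\theta|^2/2-G(\theta)+G(0)\big).$$

Each $\theta_i$ is orthogonal to every $\mu_j$, so $\Psi(\theta_i)=\rho^2(b/2-2a/\sigma^2)$. If this is negative, then $s_0$ beats every planted component.

Otherwise $a/\sigma^2\le b/4$. By Fact 4 and a union bound, some $\theta\in\mathbb S$ satisfies $\mu_j\cdot\theta\le R^2/4$ for all $j$. For this $\theta$ we have $G(\theta)-G(0)\le R^2/4$, and so

$$\Psi(\theta)\ge R^2\Big(\frac b4-\frac a{2\sigma^2}\Big)\ge\frac{bR^2}8>\frac{b\rho^2}2\ge\Psi(\theta_i).$$

This completes the induction.

The output is thus a mixture $q=\sum_j\alpha_js_{\mu_j}$ with fewer than $e^{d/32}$ distinct means, all in $\{0\}\cup\mathbb S$. By Fact 1 and Jensen's inequality,

$$D(q\|p)\ge D_0+\sum_j\alpha_j\big(V(\mu_j)+\ln\alpha_j\big)\ge D_0-\ln\sum_je^{-V(\mu_j)}.$$

The last sum is at most $1+e^{d/32-R^2/(2\sigma^2)}\le1+\varepsilon/3$. Hence $D(q\|p)\ge D_0-\varepsilon/3$. Together with (10), this proves the theorem. ∎
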